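# Rounding Meets the Factor Theorem: A Short Proof for Correctly Rounded Matrix Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A floating-point matrix product is correctly rounded if each entry is the exact dot product, rounded a single time. Khodaiemehr, Bagheri and Feng showed that this relation has a polynomial interactive oracle proof in which the data committed per output is a short list of field elements. Their construction commits to the exact product and enforces the rounding with seven families of constraints. We give a simpler proof of their theorem. The rounding error is written as a sign and a magnitude, and the admissible magnitudes are exactly the values of a string of range-checked digits. Ties, binade boundaries, underflow and overflow then need no constraints of their own. What remains is one polynomial identity, checked by the matrix-product sumcheck without committing to the exact product. We need weaker hypotheses, make the same number of lookups, commit fewer values and stay within the original soundness bound.

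**Index Terms.** Interactive oracle proofs, floating-point arithmetic, correct rounding, sumcheck protocol, lookup arguments.

## I. Introduction

Proof systems for floating-point computation have mostly worked one operation at a time [2], [3], which costs $\Theta(mnk)$ gadgets for the product of an $m\times k$ and a $k\times n$ matrix. Khodaiemehr, Bagheri and Feng [1] avoid this cost by proving the relation

$$C_{ij}=\mathsf{RN}\Bigl(\sum_l A_{il}B_{lj}+b_j\Bigr),$$

where $\mathsf{RN}$ rounds to nearest with ties to even. Their main result [1, Theorem 1] is a polynomial interactive oracle proof (IOP) for this relation, with explicit soundness error and cost.

In [1] each number is a monomial in a variable $z$, so that an exact sum is the value $N(\beta)$ of an integer polynomial at a fixed power of two. The prover commits to the coefficients of the product and measures $N(\beta)$ from a point half a unit away from the claimed output. The admissible range of that residual has several shapes. Flags, a comparison and a field inverse select the right one, and most of the proof goes into checking, in both directions, that they do.

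We measure the residual from the output itself and let the prover name the side $s=\pm1$ on which the sum lies. The admissible magnitudes are then always an initial segment $\{0,1,2,\dots\}$ of the integers. The whole relation becomes

$$N(z)-z^dC(z)-s\,R(z)=(\beta-z)\,W(z),$$

where $R$ holds the digits of the magnitude, $W$ holds the carries, and $d$ aligns the formats.

Three observations make up the proof.

1. A binade boundary only changes the range of the highest digit of $R$, and the tie rule only lengthens the range of the lowest digit by one (Section IV).
2. An integer polynomial with small coefficients vanishes at $\beta$ exactly when, modulo $p$, it is $\beta-z$ times a polynomial with small coefficients (Section III).
3. The identity expresses $A(z)B(z)$ through the other committed values, so the product needs no commitment of its own (Section V).

Every deterministic step is an equivalence, so soundness and completeness of the gadget are proved together. Table I locates the results.

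**Table I. Contributions.**

| contribution | content | where |
|---|---|---|
| gadget | correct rounding as lookups and one identity | Lemma 4 |
| protocol | polynomial IOP without committed product coefficients | Theorem 1 |
| full strength | every guarantee of [1, Theorem 1] under its hypotheses | Corollary 1 |

*Scope and limitations.* (i) The simplification comes from a simpler construction. The relation and the encoding of the statement are those of [1], while the auxiliary witness is different. For readers who want the theorem for the constraint system of [1] verbatim, the supplementary material derives that too. (ii) We use no lemma of [1]. The only results quoted are the Schwartz–Zippel lemma and the sumcheck protocol. (iii) Our lookup tables are smaller than those of [1] at its parameters, but for small bucket widths they can be larger, by a factor below four. (iv) We have not implemented the protocol, and we do not treat the transformer or zero-knowledge extensions of [1].

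## II. Preliminaries

We write $[n]=\{0,\dots,n-1\}$ for an integer $n$, and $[\pi]$ for the truth value of a predicate $\pi$. Challenges come from a finite extension $\mathbb K$ of the prime field $\mathbb F_p$. The dimensions are $m=2^{\nu_m}$, $k=2^{\nu_k}$ and $n=2^{\nu_n}$, and $\nu=\nu_m+\nu_n$. The multilinear extension of $F:\{0,1\}^\mu\to\mathbb K$ is

$$\tilde F(\rho)=\sum_x\mathsf{eq}(\rho,x)F(x),\qquad \mathsf{eq}(\rho,x)=\prod_i\bigl(\rho_ix_i+(1-\rho_i)(1-x_i)\bigr).$$

### A. Floating-Point Formats and Rounding

**Definition 1 (Format and rounding [1]).** The format $\mathsf{Fl}(e,H)$ consists of the numbers $\sigma M2^{Q+e}$ with $\sigma=\pm1$, $M\in[256]$ and $Q\in[H]$. Each has a unique *canonical* triple $(\sigma,M,Q)$, in which $M\ge128$ or $Q=0$, and in which zero has sign $+1$. A real $v$ *rounds to* $c$ if $|v|<\Omega:=255.5\cdot2^{H-1+e}$ and $c$ is the element nearest to $v$, a tie going to the even canonical significand.

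For $c$ with canonical triple $(\sigma,M,Q)$ and a side $s=\pm1$, put

$$\mathrm{gap}(c,s)=\begin{cases}2^{Q+e-1}&\text{if }M=128,\ Q\ge1,\ s=-\sigma,\\ 2^{Q+e}&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 1 (Rounding from one side).** Let $s(v-c)\ge0$. Then $v$ rounds to $c$ if and only if $s(v-c)<\mathrm{gap}(c,s)/2$, or equality holds and $M$ is even.

*Proof.* Adjoin the points $\pm256\cdot2^{H-1+e}$, with the even significand $256$. The overflowing reals $|v|\ge\Omega$ are exactly those that round to these two points. Outwards from zero, the significands read $0,\dots,255$ for $Q=0$, then $128,\dots,255$ for each $Q\ge1$, then $256$. The outward step from a point with exponent $Q$ is $2^{Q+e}$. So the neighbour of $c$ on side $s$ is at distance $\mathrm{gap}(c,s)$ and has the opposite parity. The claim is now the definition of rounding. ∎

### B. Interactive Oracle Proofs and Standard Subprotocols

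In a polynomial IOP, a *column* is a table on $\{0,1\}^\mu$ whose multilinear extension the verifier may query. An *expression of degree $\delta$* is a polynomial of total degree at most $\delta$ in the columns, evaluated row by row. The *error* of a test is the largest probability that it accepts a false claim. We quote two facts.

- *Schwartz–Zippel* [4]. A non-zero polynomial of total degree $\delta$ vanishes at a uniform point with probability at most $\delta/|\mathbb K|$.
- *Sumcheck* [5], [6]. The sum over $\{0,1\}^\mu$ of a polynomial of individual degree $\delta$ has a public-coin, perfectly complete test with error at most $\delta\mu/|\mathbb K|$, which evaluates the polynomial at one point. If the polynomial is a constant-degree circuit of size $S$ in multilinear extensions of tables, the prover needs $O(S2^\mu)$ field operations and the verifier $O(S+\mu)$.

In particular, a claimed value of $\tilde F(\rho)$ for an expression $F$ of degree $\delta$ can be tested with error $(\delta+1)\mu/|\mathbb K|$. We call this an *evaluation*. The following tests are well known, and we derive them only to fix the constants.

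**Lemma 2 (Standard tests).** Each claim below has a public-coin test consisting of $O(1)$ sumchecks, with at most the stated error.

(a) *Zero-check* [7]. Given expressions of degree $\delta$ all vanish on $\{0,1\}^\mu$. The error is $(1+(\delta+2)\mu)/|\mathbb K|$.

(b) *Product* [6]. $F_1F_2=F$, where $F_1$ and $F_2$ are $m\times k$ and $k\times n$ matrices given by expressions of degree $2$, and $F$ by an expression of degree $3$. The error is $8(\nu+\nu_k)/|\mathbb K|$.

(c) *Lookup* [8]. All of $J<p$ tuples of width $\omega$, given by expressions of degree $1$ on $\{0,1\}^\mu$, lie in a public table with $T$ rows. The error is $(\omega T+J+5\mu)/|\mathbb K|$.

True claims are always accepted, except in (c) when the challenge hits a pole, which has probability at most $T/|\mathbb K|$.

*Proof.* We count errors in units of $1/|\mathbb K|$.

(a) Combine the expressions with independent random coefficients (error $1$), choose a random point ($\mu$), and test by an evaluation that the extension vanishes there ($(\delta+1)\mu$).

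(b) Choose a random point $(\rho,\rho')$ (error $\nu$). Run sumcheck on $\tilde F(\rho,\rho')=\sum_l\tilde F_1(\rho,l)\tilde F_2(l,\rho')$ ($2\nu_k$). The prover supplies the values of $\tilde F$, $\tilde F_1$ and $\tilde F_2$ that this needs, and three evaluations test them ($4\nu$, $3(\nu_m+\nu_k)$ and $3(\nu_k+\nu_n)$).

(c) The prover first sends the non-zero multiplicities $m_j$ of the table rows. Powers of a challenge then compress the tuples to $\varphi_i$ and the rows to $t_j$. The verifier draws $\xi$ and rejects if it is some $t_j$. The prover sends helper columns $h_i$. The verifier tests $h_i(\xi-\varphi_i)=1$ by (a) (error $1+4\mu$) and $\sum_ih_i=\sum_jm_j/(\xi-t_j)$ by sumcheck ($\mu$).

A fixed tuple outside the table compresses to some $t_j$ with error $(\omega-1)T$. Otherwise $\sum_i1/(x-\varphi_i)-\sum_jm_j/(x-t_j)$ has a pole at its compression, because the residue lies in $\{1,\dots,J\}$ and $J<p$. This function then has at most $J+T-1$ zeros, and one of the two tested claims is false unless $\xi$ is among them. ∎

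## III. Exact Products as Polynomials

We keep the setting of [1]. For $\Theta\in\{A,B,b,C\}$ the entries of $\Theta$ lie in $\mathsf{Fl}_\Theta=\mathsf{Fl}(e_\Theta,H_\Theta)$. If there is no bias, all terms that involve $b$ are dropped.

**Definition 2 (Correctly rounded product [1]).** $(A,B,b,C)\in\mathcal R_{\mathrm{CR}}$ if $v_{ij}=\sum_lA_{il}B_{lj}+b_j$ rounds to $C_{ij}$ in $\mathsf{Fl}_C$ for all $i,j$.

Fix $w\ge2$ and $\beta=2^w$. Assume $H_\Theta=wG_\Theta$ for integers $G_\Theta\ge1$, and

$$e_C-e_A-e_B=wd,\qquad e_b-e_A-e_B=wd_b\tag{2}$$

for integers $d\ge1$ and $d_b\ge0$. Put

$$T_D=G_A+G_B-1,\qquad T_b=d+G_C-2,\qquad T_c=\max(T_D,\ d+G_C,\ d_b+G_b).$$

An *encoding* of a number consists of a limb $X$ and indicators $E_0,\dots,E_{G-1}$. It is *valid* if $X\in\mathcal L=\{\sigma M2^r:\sigma=\pm1,\ M\in[256],\ r\in[w]\}$ and the indicators are one-hot. The index $g$ with $E_g=1$ is the *bucket*, and the encoded number is $X\beta^g2^e$. The encoding is *canonical* if $X=\sigma M2^r$ for a canonical triple $(\sigma,M,wg+r)$ with $r\in[w]$. Limbs satisfy $|X|\le X_{\max}:=255\cdot2^{w-1}$.

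Attach to each encoding the polynomial $X\sum_gE_gz^g$, which is $Xz^g$ when the encoding is valid. This defines $A(z)$, $B(z)$, $b(z)$ and $C(z)$ entrywise. Let

$$N_{ij}(z)=\sum_lA_{il}(z)B_{lj}(z)+z^{d_b}b_j(z).\tag{3}$$

For valid operands this is a sum of $k+1$ integer monomials of degree less than $T_c$. Its coefficients are at most $kX_{\max}^2+X_{\max}$ in absolute value, and (2) gives $v_{ij}=N_{ij}(\beta)\,2^{e_A+e_B}$.

Values at $\beta$ may exceed $p$, so we test them through the factor theorem. Fix an integer $n_c\ge1$ and put $\kappa=\beta^{n_c}/2$. A *carry polynomial* is an integer polynomial of degree less than $T_c-1$ with coefficients in $[-\kappa,\kappa)$. Equivalently, it has the form

$$W(z)=\sum_{t\in[T_c-1]}\Bigl(\sum_{u\in[n_c]}W_{t,u}\beta^u-\kappa\Bigr)z^t,\qquad W_{t,u}\in[\beta].\tag{4}$$

A bound $\Lambda$ is *admissible* if

$$\Lambda+(\beta+1)\kappa<p\qquad\text{and}\qquad\Lambda<(\beta-1)\kappa.\tag{5}$$

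**Lemma 3 (Root test).** Let $\Lambda$ be admissible, and let $\Delta\in\mathbb Z[z]$ have degree less than $T_c$ and coefficients of absolute value at most $\Lambda$. Then $\Delta(\beta)=0$ if and only if $\Delta\equiv(\beta-z)W\pmod p$ for some carry polynomial $W$.

*Proof.* If the congruence holds, the coefficients of $\Delta-(\beta-z)W$ are multiples of $p$ of absolute value at most $\Lambda+(\beta+1)\kappa<p$. They vanish, so $\Delta(\beta)=0$.

If $\Delta(\beta)=0$, then $\Delta=(\beta-z)W$ with $W\in\mathbb Z[z]$ of degree less than $T_c-1$. For a coefficient $W_t$ of largest absolute value, $\beta W_t=\Delta_t+W_{t-1}$ gives $(\beta-1)|W_t|\le\Lambda$. Hence $|W_t|<\kappa$. ∎

## IV. The Rounding Gadget

Throughout this section we assume that

$$\Lambda_0:=kX_{\max}^2+2X_{\max}+\beta^2/4$$

is admissible. Then $p>2X_{\max}$, so the integers in the tables below are determined by their residues. We consider one output entry and omit $i,j$.

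Let $c\in\mathsf{Fl}_C$ have canonical triple $(\sigma,M,Q)$, with $Q=wg+r$ and limb $X$. Put $\tau=g+d\ge1$, $\mathit{ev}(c)=[M\text{ even}]$, and

$$P(c,s)=\begin{cases}2^{r}&\text{if }M=128,\ Q\ge1,\ s=-\sigma,\\ 2^{r+1}&\text{otherwise.}\end{cases}$$

In units of $2^{e_A+e_B}$, the exact sum $v$ is $N(\beta)$, the number $c$ is $X\beta^\tau$, and $\mathrm{gap}(c,s)/2$ is $P(c,s)\beta^\tau/4$. All three are integers. Lemma 1 therefore says that $v$ rounds to $c$ if and only if

$$s\bigl(N(\beta)-X\beta^\tau\bigr)\in\bigl[\,P(c,s)\beta^\tau/4+\mathit{ev}(c)\,\bigr]\quad\text{for some }s=\pm1.\tag{6}$$

We use two tables. Writing $X(c)$ and $g(c)$ for the canonical limb and bucket, they are

$$\mathcal T_{\mathrm{gap}}=\bigl\{\bigl(X(c),\,[g(c)=0],\,s,\,P(c,s),\,\mathit{ev}(c)\bigr):c\in\mathsf{Fl}_C,\ s=\pm1\bigr\},$$

$$\mathcal T_{<}=\bigl\{(x,x'):x\in[x'],\ \ x'\in\{1,2,4,\dots,\beta\}\cup\{\beta/4+1\}\bigr\}.$$

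The exponent $Q$ enters canonicity, $X$, $P$ and $\mathit{ev}$ only through $r$ and the test $Q=0$. So *all buckets $g\ge1$ contribute the same rows* to $\mathcal T_{\mathrm{gap}}$. Bucket $0$ has $256w+255$ elements and every other bucket has $256w$. Thus $|\mathcal T_{\mathrm{gap}}|\le1024w+510$, and summing the values of $x'$ gives $|\mathcal T_<|\le9\beta/4$. We write $x\prec x'$ for the lookup $(x,x')\in\mathcal T_<$.

Besides the claimed encoding $(X,E)$ of the output, the entry has the *auxiliary cells* $s$, $P$, $\mathit{ev}$, a lowest digit $f$, middle digits $y_t$ for $t\in[T_b]$, a highest digit $a$, and the carry digits $W_{t,u}$ of (4). They are subject to the following lookups.

- **(G1)** $(X,E_0,s,P,\mathit{ev})\in\mathcal T_{\mathrm{gap}}$.
- **(G2)** $f\prec\beta/4+\mathit{ev}$, $\ a\prec P$, and $\ y_t\prec1+(\beta-1)\sum_{g:\,t<g+d-1}E_g$ for $t\in[T_b]$.
- **(G3)** $W_{t,u}\prec\beta$ for $t\in[T_c-1]$ and $u\in[n_c]$.

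With

$$R(z)=f+\frac\beta4\Bigl(\sum_{t\in[T_b]}y_tz^t+a\sum_gE_gz^{g+d-1}\Bigr),$$

the only further requirement is the identity

$$N(z)-z^dC(z)-s\,R(z)=(\beta-z)\,W(z)\quad\text{in }\mathbb F_p[z].\tag{7}$$

**Lemma 4 (Rounding gadget).** Let the operand encodings be valid and let $E$ be one-hot. Auxiliary cells satisfying (G1)–(G3) and (7) exist if and only if $(X,E)$ is the canonical encoding of an element $c\in\mathsf{Fl}_C$ and $v$ rounds to $c$.

*Proof.* Let $E_g=1$ and $\tau=g+d$.

*The output.* All non-zero buckets contribute the same rows to $\mathcal T_{\mathrm{gap}}$. So (G1) holds if and only if $(X,E)$ canonically encodes some $c$, with $s=\pm1$, $P=P(c,s)$ and $\mathit{ev}=\mathit{ev}(c)$. Suppose this is so.

*The digits.* Then (G2) says that $f\in[\beta/4+\mathit{ev}]$, $a\in[P]$, $y_t\in[\beta]$ for $t<\tau-1$, and $y_t=0$ for the other $t$. Since $\tau-1\le T_b$, the bracket in $R(\beta)$ is the base-$\beta$ expansion of an arbitrary element of $[P\beta^{\tau-1}]$. With $f\in[\beta/4]$, the values of $R(\beta)$ therefore fill $[P\beta^\tau/4]$. Allowing $f=\beta/4$ adds the single value $P\beta^\tau/4$. So $R(\beta)$ ranges over exactly the set in (6).

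*The carries.* The coefficients of $R$ lie between $0$ and $\beta/4+(\beta/4)(\beta-1)=\beta^2/4$. The left side of (7) thus has degree less than $T_c$ and coefficients of absolute value at most $\Lambda_0$. By Lemma 3, carry digits satisfying (G3) and (7) exist if and only if $s(N(\beta)-X\beta^\tau)=R(\beta)$. By the previous paragraph, this is solvable in $s$ and the digits if and only if (6) holds. ∎

*Example.* Take $\beta=16$, $d=1$ and the triple $(+1,128,1)$, which lies on a binade boundary. In our units $c$ is $4096$, and its neighbours are $4080$ and $4128$. Here $R(\beta)=f+4a$ with $f\in[5]$. The table allows $a\in[4]$ for $s=+1$ and $a\in[2]$ for $s=-1$. The accepted sums are $4088,\dots,4112$, both ties included.

## V. The Protocol

The statement consists of the limb and indicator columns of $A$, $B$, $b$ and $C$. The bias columns are also read as columns on the $mn$ output entries that do not depend on $i$. One-hotness is tested by the zero-check of $E_g(1-E_g)$ for all $g$ and of $\sum_gE_g-1$. The protocol $\Pi$ has four steps, and each test uses fresh coins.

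1. The prover sends the auxiliary cells of all output entries as columns.
2. *Operand check.* The verifier tests that the indicators of $A$, $B$ and $b$ are one-hot and that their limbs lie in $\mathcal L$. As in [1], this is skipped for operands already known to be valid.
3. *Output check.* The verifier tests that the indicators of $C$ are one-hot, and tests the lookups (G1)–(G3).
4. *Product check.* The verifier draws $\zeta\in\mathbb K$ and tests $A(\zeta)B(\zeta)=F$ by Lemma 2(b), where

$$F_{ij}=\zeta^dC_{ij}(\zeta)+s_{ij}R_{ij}(\zeta)+(\beta-\zeta)W_{ij}(\zeta)-\zeta^{d_b}b_j(\zeta).$$

By (3), the claim in step 4 is (7) at $z=\zeta$ for all entries. The expressions $A(\zeta)$ and $B(\zeta)$ have degree $2$, and $F$ has degree $3$.

**Theorem 1.** Assume (2), that $\Lambda_0$ is admissible, and that there are fewer than $p$ lookups. Put

$$n_{\mathrm{lk}}=3+T_b+n_c(T_c-1),\qquad n^*_{\mathrm{cell}}=(1+G_C)+5+T_b+n_c(T_c-1).$$

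Then $\Pi$ is a public-coin polynomial IOP that queries each column at $O(1)$ points, and the following hold.

1) *Completeness.* If the statement canonically encodes a tuple in $\mathcal R_{\mathrm{CR}}$, the honest prover is accepted unless a lookup challenge hits a pole.

2) *Soundness.* Unless the statement encodes a tuple in $\mathcal R_{\mathrm{CR}}$ with $C$ canonical, every prover is accepted with probability at most

$$\varepsilon^*=\max\Bigl\{\frac{T_c-1+8(\nu+\nu_k)}{|\mathbb K|},\ \ \frac{5|\mathcal T_{\mathrm{gap}}|+2|\mathcal T_<|+mn\,n_{\mathrm{lk}}+5\nu}{|\mathbb K|},\ \ \varepsilon_{\mathrm{op}}\Bigr\}.$$

Here $\varepsilon_{\mathrm{op}}$ is the error of the operand check. It is at most $\max_\Theta(1+4\nu_\Theta)/|\mathbb K|$ plus the error of the limb lookups, where the operand $\Theta$ has $2^{\nu_\Theta}$ entries.

3) *Efficiency.* Each output entry takes $n^*_{\mathrm{cell}}$ committed cells, its own encoding included, and $n_{\mathrm{lk}}$ lookups. As in [1], lookup helpers and multiplicities are not counted as cells. The prover computes one exact integer matrix product and performs $O(G_Amk+G_Bkn+mn\,n^*_{\mathrm{cell}})$ further operations. The verifier performs $O(\nu+\nu_k+n^*_{\mathrm{cell}}+G_A+G_B+G_b)$ operations, apart from work linear in the tables.

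*Proof.* Since $G_\Theta\le T_c<n_{\mathrm{lk}}<p$, indicator bits that sum to $1$ in the field are one-hot.

*Completeness.* With the cells of Lemma 4, every tested claim is true.

*Soundness.* Fix a false statement and the message of step 1. By Lemma 4, either a claim of step 2 or 3 is false, or (7) fails at some entry. Which claim fails is settled before any challenge is drawn. Acceptance requires passing the test of that claim, so the error of $\Pi$ is at most the largest error of a single test.

Step 2 has error $\varepsilon_{\mathrm{op}}$, bounded as stated by Lemma 2(a). By Lemma 2(c), each of the two lookup tests of step 3 has error at most the second term of $\varepsilon^*$. The zero-check of step 3 has error $(1+4\nu)/|\mathbb K|$, which is at most the first term because $T_c\ge2$. If (7) fails at an entry, its two sides are distinct polynomials of degree less than $T_c$. They agree at $\zeta$ with probability at most $(T_c-1)/|\mathbb K|$, and adding the error of Lemma 2(b) gives the first term.

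*Efficiency.* The counts are read off from Section IV. For a power of two $Z>2kX_{\max}^2$, the coefficients of $A(z)B(z)$ are the signed base-$Z$ digits of the single integer product $A(Z)B(Z)$. The cells of an entry then come from expanding $|N(\beta)-X\beta^\tau|$ in digits and dividing by $\beta-z$, in $O(n^*_{\mathrm{cell}})$ operations.

The protocol runs $O(1)$ sumchecks of constant degree. Their circuits have size $O(G_\Theta)$ on an operand. On the output they have size $O(n^*_{\mathrm{cell}})$, because $G_b\le T_c$ and the bounds in (G2) are suffix sums of one list. The quoted cost of sumcheck gives both running times. ∎

We now compare this with [1, Theorem 1]. That theorem assumes (2), that there are fewer than $p$ lookups and table rows, that $2kX_{\max}^2$, $(T_b+3)\beta$ and $G_C$ are less than $p$, and that

$$E_{\max}=2kX_{\max}^2+4X_{\max}+2\beta^2+\beta$$

is admissible. It asserts the completeness above, $n_{\mathrm{lk}}$ lookups and $n_{\mathrm{cell}}=n^*_{\mathrm{cell}}+T_D+6$ cells per entry, the running times above with $n_{\mathrm{cell}}$ in place of $n^*_{\mathrm{cell}}$, and the soundness error

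$$\varepsilon=\frac{T_D-1+4\nu+8\nu_k}{|\mathbb K|}+\frac{q-1+7\nu}{|\mathbb K|}+\varepsilon_{\mathrm{lk}}+\varepsilon_{\mathrm{op}}.\tag{8}$$

Here $q\ge T_c$ is its number of constraints per entry. Its bound $\varepsilon_{\mathrm{lk}}$ charges $((\omega-1)(T+T^2)+J+T)/|\mathbb K|$, plus a sumcheck error, for $J$ lookups in a table of width $\omega$ with $T$ rows. Its bound on $\varepsilon_{\mathrm{op}}$ is $\sum_\Theta(G_\Theta+1+4\nu_\Theta)/|\mathbb K|$ plus the error of the same limb lookups.

**Corollary 1 (Main theorem of [1]).** Under the hypotheses of [1, Theorem 1], the protocol $\Pi$ meets all of its guarantees.

*Proof.* Since $\Lambda_0<E_{\max}/2$, the bound $\Lambda_0$ is admissible and Theorem 1 applies. It remains to check that each term of $\varepsilon^*$ is within (8).

The first two terms of (8) sum to at least $(T_c-1+11\nu+8\nu_k)/|\mathbb K|$. This covers the first term of $\varepsilon^*$, and also the summand $5\nu/|\mathbb K|$ of the second. The protocol of [1] makes $mn\,n_{\mathrm{lk}}$ output lookups. It has a table of width $7$ with $256w+255$ rows and a table of width $3$ with $4(\beta-1)$ rows. As $5|\mathcal T_{\mathrm{gap}}|<6(256w+255)^2$ and $2|\mathcal T_<|<32(\beta-1)^2$, the bound $\varepsilon_{\mathrm{lk}}$ covers the rest of the second term. Finally, our bound on $\varepsilon_{\mathrm{op}}$ is at most that of [1]. ∎

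**Remark 1.** Lemmas 1–3 also give these guarantees for the protocol $\Pi_{\mathrm{CR}}$ of [1] with its own constraints. The derivation is in Section S-I of the supplementary material, and nothing above depends on it.

## VI. Cost and Comparison

Table II lists what each proof has to analyse. The numerical rows are counts for the parameters used in [1]: $w=12$, $n_c=4$, four buckets per format and $3\le d\le5$.

**Table II. The two constructions.**

| | [1] | this paper |
|---|---|---|
| committed product coefficients per entry | $T_D$ | none |
| auxiliary cells besides those, middle digits and carries | 11 | 5 |
| equations on the output besides one-hotness | six families and the product identity | identity (7) |
| largest degree in the columns | 5 | 3 |
| output lookup tables | 4 | 2 |
| bound that must be admissible | $E_{\max}$ | $\Lambda_0<E_{\max}/2$ |
| cells per entry | 52–62 | 39–49 |
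| lookups per entry | 32–42 | 32–42 |
| rows in the output tables | 24,827 | at most 22,014 |

Three parts of the argument in [1] have no counterpart here. The first is the identification of committed product coefficients with the true ones. The second is the analysis of the flags that detect subnormal outputs, binade boundaries, the lowest quarter of the residual range and its upper endpoint. The third is the non-zero test for ties, together with the field-size condition for its inverse.

These parts have not moved into the tables. The table $\mathcal T_{\mathrm{gap}}$ lists the gaps (1) and a parity for each canonical limb, and $\mathcal T_<$ is a plain range table.

## VII. Related Work

The closest work is [1], which contains the only earlier proof of the theorem that we know. The relation, the bucket encoding, the product check at a random $z$, the digit form of the carries and the shape of conditions (5) come from there. So does the plan of verifying a claimed output through a digit-decomposed residual. Lemma 1 is a one-sided form of the usual rounding interval, which [1] also uses. Our contribution is the sign-and-magnitude residual whose digit ranges absorb all rounding cases, and its merger with the product check into identity (7).

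The remaining ingredients are known. Checking long-integer products as polynomial identities with range-checked carries appears in xJsnark [9]. Writing the carries as a quotient by $z-\beta$, as in Lemma 3, is folklore in non-native field arithmetic, and Zinc+ [10] builds a general framework on ideal membership in polynomial rings. Chaabouni, Lipmaa and shelat [11] write an arbitrary integer interval as a sumset of digit ranges and one short interval, and our lengthened lowest digit is in that spirit. Sable [12] uses a table of (width, value) pairs for the variable bounds in its rounding gadgets. The recovery of a polynomial product from one integer product is Kronecker substitution.

Earlier proofs of floating-point arithmetic [2], [3] handle single operations. Das et al. [13] certify that an output is close to the exact value of a circuit, which is a different relation from correct rounding.

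## VIII. Conclusion

Seen from the claimed output, on the side where the exact sum lies, correct rounding is a range condition on a few digits. This reduces the correctly rounded matrix product to one-hot checks, lookups and a single polynomial identity, and it gives the main theorem of [1] with fewer committed values. It remains to measure the effect on prover time and to carry the gadget through the element-wise layers and the privacy construction of [1].

---

# Supplementary Material

## S-I. The Original Constraint System

The protocol $\Pi_{\mathrm{CR}}$ of [1] also begins with the operand check. It commits to a matrix polynomial $D(z)$ of degree less than $T_D$ and tests $A(\zeta)B(\zeta)=D(\zeta)$ at a random $\zeta$. In this section $P$ and $a$ have the meanings given to them in [1].

For each output entry, the lookups of $\Pi_{\mathrm{CR}}$ state that

$$(X,P,\sigma,\mathit{ev},\mathit{bd},\mathit{sub},\mathit{rz})=\bigl(\sigma M2^r,\,2^r,\,\sigma,\,[M\text{ even}],\,[M=128],\,[M<128],\,[r=0]\bigr)$$

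for a canonical triple $(\sigma,M,r)$ with $r\in[w]$. They also state that $a\in[4P]$, $\mathit{lt}=[a<P]$, $b'\in[\beta/4]$, $b_t\in[\beta]$ for $t\in[T_b]$, and that $W$ is a carry polynomial. There are two further cells, $\mathit{top}$ and $\mathit{inv}$. Abbreviate $\sum_gE_gz^{g+d}$ by $z^\tau$, and put

$$S=a+b'+\sum_tb_t,\qquad V(z)=\mathit{top}\,Pz^\tau+\bigl(a\tfrac\beta4+b'\bigr)z^{\tau-1}+\sum_tb_tz^t.$$

The constraints, all of degree at most $5$, are the following.

- (C1) $E$ is one-hot.
- (C2) $\mathit{sub}\,(1-E_0)=0$.
- (C3) $\mathit{top}$ is a bit, and $\mathit{top}\cdot a=\mathit{top}\cdot b'=\mathit{top}\cdot b_t=0$.
- (C4) $b_t\sum_{g\le t-d+1}E_g=0$.
- (C5) $\mathit{bd}\,(1-E_0\,\mathit{rz})(1-\mathit{top})\,\mathit{lt}=0$.
- (C6) $(1-\mathit{ev})\,\mathit{top}=0$ and $(1-\mathit{ev})(S\cdot\mathit{inv}-1)=0$.
- (C7) $2D(z)+2z^{d_b}b(z)-(2X-\sigma P)z^\tau-2\sigma V(z)=(\beta-z)W(z)$, coefficient by coefficient.

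**Proposition S1.** Under the hypotheses of [1, Theorem 1], $\Pi_{\mathrm{CR}}$ has the guarantees listed before Corollary 1.

*Proof.* We first prove the analogue of Lemma 4, for valid operands and $D(z)=A(z)B(z)$. The first lookup, (C1) and (C2) say exactly that $(X,E)$ canonically encodes some $c$ and that the attributes are those of $c$. Put $U=P\beta^\tau$ and $V=V(\beta)$.

Under the other lookups, (C3) and (C4), the choice $\mathit{top}=1$ gives $V=U$. The choice $\mathit{top}=0$ gives the mixed-radix expansion of an arbitrary $V\in[U]$, in which $\mathit{lt}=[V<U/4]$, and $S=0$ exactly when $V=0$. Also $0\le S<(T_b+3)\beta<p$. So (C5) removes the values $V<U/4$ when $M=128$ and $Q\ge1$, and (C6) removes $0$ and $U$ when $M$ is odd. By (6) for $s=\pm\sigma$, the remaining values are exactly the integers $V$ for which $X\beta^\tau+\sigma(V-U/2)$, in units of $2^{e_A+e_B}$, rounds to $c$.

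We have $P\le\beta/2$, and the coefficients of $V(z)$ are at most $\beta^2/2$. The left side of (C7) therefore has coefficients of absolute value at most $E_{\max}$. By Lemma 3, (C7) is solvable if and only if $N(\beta)=X\beta^\tau+\sigma(V-U/2)$. So the entry has satisfying cells if and only if its output is canonical and correctly rounded.

Completeness and soundness follow as in Theorem 1. Because $D(\zeta)$ is linear in the columns, the verifier queries its extension directly, which saves $4\nu$ in Lemma 2(b). Together with the choice of $\zeta$, this gives the first term of (8). The zero-check has $\delta=5$ and batches by powers of one challenge, which replaces the $1$ in Lemma 2(a) by $q-1$. This gives the second term. The last two terms are the errors of the lookups and of the operand check.

An entry has $7+G_C$ cells for its encoding and attributes, the five cells $\mathit{top},a,\mathit{lt},b',\mathit{inv}$, and $T_b+T_D+n_c(T_c-1)$ digits and coefficients. These add up to $n_{\mathrm{cell}}$. The lookups are one each for the attributes, $(a,P,\mathit{lt})$, $b'$, every $b_t$ and every carry digit, which makes $n_{\mathrm{lk}}$. The running times follow as in Theorem 1. ∎
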